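# Expanding a Laminar Cover without Knowing the Concave Cost Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ sites, a laminar family $\mathcal F$ of sets of sites, and constraints $x(X)\ge d_k(X)$ $(X\in\mathcal F)$ whose right-hand sides grow with a parameter $k$. A supply $x(v)$ at site $v$ costs $w_vf(x(v))$. The prices $w_v>0$ are known, but the monotone concave function $f$ with $f(0)=0$ is not. We ask for supplies that never decrease with $k$ and are within a factor $\rho$ of optimal for every $k$ and every $f$.

We show that the best worst-case factor is $(1+o(1))\ln n/\ln\ln n$ for source location with uniform demand $k$ in undirected networks. The same holds for node-cost $k$-edge-connectivity augmentation with real capacities, where the added edges must be nested. The upper bounds are attained deterministically in polynomial time. The lower bound holds for randomized schedules on trees with unit prices, even if $f$ is one of two fixed functions. When laminar demands may grow arbitrarily, the best worst-case factor is exactly $\lfloor\log_2n\rfloor+1$ for unit prices, and $(1+o(1))\log_2n$ for general prices.

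## 1 Introduction

Let $\mathcal F$ be a laminar family on a set $V$ of $n$ sites. Sakashita, Makino, and Fujishige [14] studied the minimization of a monotone concave function under covering constraints on $\mathcal F$. They showed that this problem contains two network problems: source location, which had been studied with setup costs only, and edge-connectivity augmentation, which had been studied with linear costs only. In their setting the demands are fixed and the cost function can be evaluated.

Suppose instead that demand grows, that installed supply cannot be withdrawn, and that the economies of scale are unknown. We then face all the problems

$$
\begin{array}{lll}
\text{Minimize} & F_f(x)=\sum_{v\in V}w_vf(x(v))&\\
\text{subject to} & x(X)\ge d_k(X) & (X\in\mathcal F),\\
& x(v)\ge0 & (v\in V)
\end{array}\tag{1}
$$

at once. Here $d_k(X)\ge0$ is nondecreasing in the *target* $k\ge0$, the *prices* $w_v$ are positive, and the *shape* $f:\mathbb R_+\to\mathbb R_+$ is monotone and concave with $f(0)=0$. Pure setup costs, linear costs, and power laws are all of this form.

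A *schedule* is a family $(x_k)$ such that $x_k$ is feasible for $d_k$ and $x_k\le x_{k'}$ whenever $k\le k'$. It is *$\rho$-universal* if $F_f(x_k)\le\rho F_f(z)$ for every target $k$, every shape $f$, and every $z$ feasible for $d_k$. Our question is how small $\rho$ can be. The sites must have something in common for this to make sense: with a separate unknown function at each site, even the single constraint $x(u)+x(v)\ge1$ admits no finite factor.

We distinguish two kinds of growth. The growth is *uniform* if

$$
d_k(X)=\max\{k-\kappa(X),0\},\qquad\text{where }\kappa(Y)\ge\kappa(X)\ge0\text{ for }Y\subseteq X.\tag{2}
$$

Both network problems have this form. Otherwise we speak of *general* growth. Table 1 lists the worst-case factors.

**Table 1: The best worst-case factor for Problem (1)**

| | One cost function | All shapes, unit prices | All shapes, any prices |
|---|---|---|---|
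| One target | $1$ | $1$ | $\le4$ |
| Uniform growth | $\le4$ (†) | $(1+o(1))\frac{\ln n}{\ln\ln n}$ | $(1+o(1))\frac{\ln n}{\ln\ln n}$ |
| General growth | $\le4$ (†) | $\lfloor\log_2n\rfloor+1$ | $(1+o(1))\log_2n$ |

(†) for finitely many targets.

The constant entries follow from standard arguments. The main result is the row for uniform growth (Theorem 8), which also holds for nested sequences of augmenting edges with real capacities. Its lower bound uses only the two classical objectives, the number of sites and the total supply. Each of these has an exactly optimal schedule, and for each single target one solution is optimal for both. Nevertheless, no schedule is within a constant factor for both. Corollary 9 determines the order of the whole trade-off between them.

The closest earlier work treats one of our two requirements at a time. Cheng and Jordán [2] and Nagamochi and Ibaraki [13] showed that augmentations of minimum total capacity can be chosen nested as $k$ grows. Lin et al. [11] developed a general doubling method for nested solutions under one known objective. Goel and Estrin [7] and Goel and Post [8] found aggregation trees that are good for all concave costs at one fixed demand, and we borrow their reduction to the functions $\min\{t,M\}$. We know of no earlier bound for the two requirements together. The order $\log n/\log\log n$ also occurs in online facility location [5], through a similar balance between the degree and the depth of a tree. There the future is hidden, whereas here all future demands are known.

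Section 2 fixes notation, and Section 3 recalls the network problems. Section 4 treats uniform growth. Section 5 proves the constant entries of Table 1, and Section 6 treats general growth.

## 2 Definitions and Preliminaries

We write $x(X)=\sum_{v\in X}x(v)$ and call $x(V)$ the *volume* of $x$. Members of $\mathcal F$ are nonempty, and any two are disjoint or nested. The *children* of $X$ in a laminar family are the maximal members properly contained in $X$.

Every shape satisfies $F_f(x+y)\le F_f(x)+F_f(y)$ and $F_f(cx)\le cF_f(x)$ for $c\ge1$. For $M>0$, put $z^M(v)=\min\{z(v),M\}$ and $F_M(z)=\sum_vw_vz^M(v)$. For $z\ge0$ we have

$$
z^M(X)\ge\min\{z(X),M\}.\tag{3}
$$

**Lemma 1** *If $F_M(x)\le\rho F_M(z)$ for all $M>0$, then $F_f(x)\le\rho F_f(z)$ for every shape $f$.*

*Proof.* Let $t_1<\dots<t_p$ be the positive values among the coordinates of $x$ and $z$. The linear interpolation of $f$ at $0,t_1,\dots,t_p$ has nonnegative, nonincreasing slopes. On these points, $f$ therefore equals a nonnegative combination of the functions $\min\{t,t_j\}$. □

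We handle prices by rounding. Fix $q>1$ and put $\gamma=q^2/(q-1)$. A set $X\in\mathcal F$ has *level* $i\in\mathbb Z$ if

$$q^{i-1}<\min_{v\in X}w_v\le q^i .$$

Let $\mathcal F_i$ be the family of sets of level $i$, and let $V_i=\{v\mid w_v>q^{i-1}\}$. Every member of $\mathcal F_i$ lies in $V_i$ and contains a site of price at most $q^i$. Passing to a subset never lowers the level. Summing a geometric series gives

$$
q^i<qw_v\quad(v\in V_i),\qquad\qquad\sum_{i:\,v\in V_i}q^i\le\gamma w_v.\tag{4}
$$

With unit prices only level $0$ occurs, and $q$ and $\gamma$ can be replaced by $1$ in all the bounds below.

## 3 Two Network Problems

Let $\mathcal N$ be an undirected network on $V$ with nonnegative capacities, where $n\ge2$. Let $\kappa(X)$ be the total capacity of the edges leaving $X$. A nonempty set $X$ is *extreme* if $\kappa(Y)>\kappa(X)$ for all nonempty $Y\subsetneq X$. The extreme sets form a laminar family and can be found in polynomial time (see [12] and [14, Section 3]). Every nonempty $X$ contains an extreme set $Y$ with $\kappa(Y)\le\kappa(X)$, namely a minimal minimizer of $\kappa$ among its nonempty subsets.

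### 3.1 Source Location

A supply $x$ meets the target $k$ if each vertex, taken separately, can collect $k$ units from $x$ through $\mathcal N$ [1, 14]. By the max-flow min-cut theorem, this means that $x(X)\ge k-\kappa(X)$ for all nonempty $X\subseteq V$. It suffices to impose this on extreme sets. Source location is thus Problem (1) with uniform growth.

### 3.2 Edge-connectivity Augmentation

An *augmentation* for $k$ assigns additional real capacities $\mu\ge0$ to pairs of vertices so that every cut has capacity at least $k$. Its node cost [6, 14] is $F_f(\partial\mu)$, where $\partial\mu(v)$ is the added capacity incident to $v$. The vector $\partial\mu$ satisfies the constraints of (1) for the extreme sets other than $V$, with demands (2).

An *augmentation schedule* is a family $(\mu_k)$ of augmentations that is nondecreasing on every pair. It is $\rho$-universal if $F_f(\partial\mu_k)\le\rho F_f(\partial\mu)$ for every $k$, every shape $f$, and every augmentation $\mu$ for $k$. This asks for more than nested degree vectors, so it receives a separate argument in Section 4.3.

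## 4 The Uniform Growth Case

We assume (2) throughout this section. The idea is to cut $\mathcal F$ into small subtrees, called cells, and to look ahead only inside each cell. Looking ahead saves volume but opens sites early. We choose the cells so that these sites can be charged to sites that every feasible solution must already use.

### 4.1 Structural Properties of Minimum-Volume Schedules

Let $\mathcal C\subseteq\mathcal F$ have a unique maximal member $R$, its *root*. The minimal members of $\mathcal C$ are its *ends*. For $X\in\mathcal C$, define

$$
S_X(k)=\sum_{Y}D_Y(k),\qquad D_X(k)=\max\{k-\kappa(X),\,S_X(k)\},
$$

where $Y$ ranges over the children of $X$ in $\mathcal C$. By induction, $D_X(k)$ is the maximum total demand of pairwise disjoint members of $\mathcal C$ contained in $X$. Hence $D_X$ is convex, piecewise linear, nondecreasing, and unbounded, with $D_X(0)=0$. Its slope is at most the number of ends.

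The next lemma is the laminar counterpart of the nesting results in [2, 13].

**Lemma 2** *Choose one site in each end of $\mathcal C$. In polynomial time we can find a continuous, piecewise linear schedule $(y_k)$ for $\mathcal C$ that uses only these sites and has volume $y_k(V)=D_R(k)$ for all $k$.*

*Proof.* We construct continuous, piecewise linear, nondecreasing functions $g_X\ge D_X$ from the root downward, starting with $g_R=D_R$.

Suppose that $g_X$ is given and $X$ is not an end. Let $\tau$ be the largest zero of $S_X$. By convexity, $S_X$ is strictly increasing on $[\tau,\infty)$. Define $\theta(k)\ge\tau$ by $S_X(\theta(k))=g_X(k)$. Then $\theta$ is continuous, piecewise linear, and nondecreasing. Since $g_X\ge S_X$, we also have $\theta(k)\ge k$. For each child $Y$, put $g_Y(k)=D_Y(\theta(k))$. These functions have the required properties and sum to $g_X$.

Give the site of each end $E$ the supply $g_E(k)$. Then $y_k(X)=g_X(k)\ge d_k(X)$ for all $X\in\mathcal C$, and $y_k(V)=D_R(k)$.

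Taking the maximum of a convex function and a line adds at most two breakpoints, so each $D_X$ and $S_X$ has $O(n)$ pieces. Numbers of pieces at most add under composition of monotone functions. Hence each $g_X$ has $O(n^2)$ pieces, and the construction is polynomial. □

### 4.2 A Polynomial Algorithm

The choice of heirs in Step 1 below is a variant of the elder rule for merge trees [3].

**Algorithm CELLS**

**Input:** $\mathcal F$, $\kappa$, prices $w$, integers $m\ge2$ and $r\ge1$, and a number $q>1$.

**Output:** A schedule $(x_k)$.

**Step 0.** Divide $\mathcal F$ into the levels $\mathcal F_i$. Perform Steps 1 and 2 in each level.

**Step 1.** (Form lineages) For each non-minimal member of $\mathcal F_i$, choose a child in $\mathcal F_i$ with smallest $\kappa$ as its *heir*. The heir relation partitions $\mathcal F_i$ into chains, called *lineages*.

**Step 2.** (Form cells) While some member of $\mathcal F_i$ belongs to no cell, take a maximal such member $R$.

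&emsp;**(2-I)** If fewer than $r$ cells have their roots on the lineage of $R$, create the *wide* cell $\{X\in\mathcal F_i\mid X\subseteq R,\ |X|>|R|/m\}$.

&emsp;**(2-II)** Otherwise create the *thin* cell consisting of $R$ and all smaller members of its lineage.

**Step 3.** For each cell $\mathcal C$, choose a cheapest site in each end, and let $(y^{\mathcal C}_k)$ be the schedule of Lemma 2.

**Step 4.** Output $x_k=\sum_{\mathcal C}y^{\mathcal C}_k$. □

During Step 2, the assigned sets remain closed under taking supersets within the level. Hence the cells partition $\mathcal F$, and the output is a schedule. A wide cell has at most $m-1$ ends, and a thin cell has one. We write $R_{\mathcal C}$ for the root of $\mathcal C$.

**Lemma 3** *Let $z$ be feasible for $d_k$, and let $M>0$. The cells of level $i$ with $\kappa(R_{\mathcal C})\le k-M$ have at most $rm\,z^M(V_i)/M$ ends in total.*

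*Proof.* A lineage carries the roots of at most $r$ wide cells and one thin cell. These cells have at most $r(m-1)+1\le rm$ ends. It therefore suffices to show that at most $z^M(V_i)/M$ lineages of level $i$ contain a set with $\kappa\le k-M$.

From each such lineage, select the smallest set with $\kappa\le k-M$. We claim that the selected sets are pairwise disjoint. Suppose that two of them satisfy $X\subsetneq X'$. The child of $X'$ in $\mathcal F_i$ that contains $X$ has $\kappa\le\kappa(X)\le k-M$. So the heir of $X'$ also has $\kappa\le k-M$, contrary to the choice of $X'$.

Each selected set $X$ lies in $V_i$ and has demand at least $M$. By (3), it satisfies $z^M(X)\ge M$, and the bound follows. □

**Lemma 4** *Let $c_i(v)$ be the number of cells of level $i$ whose root contains $v$. Then*

$$
c_i(v)\le\beta:=\Bigl(1+\frac1r\Bigr)(\log_mn+1),\qquad
\sum_iq^ic_i(v)\le\Bigl(1+\frac1r\Bigr)(q\log_mn+\gamma)\,w_v .
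$$

*Proof.* Let $p_i$ of these $c_i(v)$ cells be wide. Each thin one has $r$ wide cells rooted above it on its own lineage, and their roots also contain $v$. Different thin cells lie on different lineages. Thus $c_i(v)\le(1+1/r)p_i$.

List the roots of all wide cells that contain $v$ in decreasing order of size. Roots of the same level are consecutive in this list. If $R'$ follows $R$ and has the same level, then $R'$ is outside the cell of $R$, so $|R'|\le|R|/m$. Consequently

$$
\sum_{i:\,p_i\ge1}(p_i-1)\le\log_mn .
$$

This proves the first bound. If $p_i\ge1$, then $v\in V_i$. So (4) gives $\sum_iq^ip_i\le qw_v\log_mn+\gamma w_v$, which proves the second. □

**Theorem 5** *Under uniform growth, Algorithm CELLS outputs a $\rho_0$-universal schedule, where*

$$
\rho_0=rm\gamma+\Bigl(1+\frac1r\Bigr)(q\log_mn+\gamma).
$$

*With unit prices, $x_k$ uses at most $rm$ times the minimum number of sites and at most $\beta$ times the minimum volume, for every $k$.*

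*Proof.* Fix $k$, a feasible $z$, and $M>0$. By subadditivity, $F_M(x_k)\le\sum_{\mathcal C}F_M(y_k^{\mathcal C})$. Call a cell *old* if $\kappa(R_{\mathcal C})\le k-M$, and *young* otherwise.

An end of a cell of level $i$ costs at most $q^iM$. By Lemma 3 and (4), the old cells cost at most

$$
rm\sum_iq^iz^M(V_i)\le rm\gamma\,F_M(z).\tag{5}
$$

In a young cell, every demand is less than $M$. The volume of $y_k^{\mathcal C}$ is the total demand of some disjoint members of $\mathcal C$. By (3), this volume is at most $z^M(R_{\mathcal C})$. By Lemma 4, the young cells cost at most

$$
\sum_vz^M(v)\sum_iq^ic_i(v)\le\Bigl(1+\frac1r\Bigr)(q\log_mn+\gamma)\,F_M(z).\tag{6}
$$

Adding (5) and (6) and applying Lemma 1 proves the first claim.

Now let the prices be $1$. For sufficiently small $M$, the young cells carry no supply and $F_M/M$ counts the sites used by $x_k$ and by $z$. Then (5) gives the factor $rm$. For sufficiently large $M$, all cells are young and $F_M$ is the volume. Then (6) gives the factor $\beta$. □

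### 4.3 Nested Augmentations

Run Algorithm CELLS on the extreme sets other than $V$. We turn the resulting supplies into edges. Joining all supply to one vertex would preserve nesting but could double the cost. We therefore pair most of the supply with other supply and send only a small share to a common vertex.

Let $v_0$ be a cheapest vertex, and fix $\eta\in(0,1)$. We treat each level $i$ separately. Let $x_k^i$ be the sum of the schedules of its cells, and let $p(v)$ be the derivative of $x_k^i(v)$ with respect to $k$. The vector $p$ is nonnegative and piecewise constant in $k$. Put $P=p(V)$. As $k$ increases from $0$, add capacity at the following rates.

- **(a)** If $P\le m/\eta^2$, join each $v\ne v_0$ to $v_0$ at rate $p(v)$.
- **(b)** If $P>m/\eta^2$, join each pair $u\ne v$ at rate $p(u)p(v)/P$. In addition, join each $v\ne v_0$ to $v_0$ at rate $\eta p(v)$.

Let $\mu_k$ be the capacity accumulated over all levels up to target $k$.

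**Theorem 6** *The family $(\mu_k)$ is an augmentation schedule. It is $\rho_1$-universal for*

$$
\rho_1=(1+\eta)\rho_0+\gamma\,(\eta\beta+m/\eta^2).
$$

*Proof.* Monotonicity is immediate. To check connectivity, let $X$ be the side of a cut that avoids $v_0$. Take an extreme set $Y\subseteq X$ with $\kappa(Y)\le\kappa(X)$. Let $\mathcal C$ be its cell and $i$ its level, and write $s=p(X)$ for the rate of level $i$ inside $X$.

In case (a), level $i$ adds capacity across the cut at rate $s$. In case (b), the rate is $s(1-s/P)+\eta s$. This is at least $s$ if $s\le\eta P$, and at least $\eta^2P>m$ otherwise. Hence the rate is always at least $\min\{s,m\}$.

The derivative of $y_k^{\mathcal C}(Y)$ is at most $s$. It is also at most the slope of $D_{R_{\mathcal C}}$, which is at most $m$. Integrating, we find that the added capacity across the cut is at least $y_k^{\mathcal C}(Y)\ge k-\kappa(Y)\ge k-\kappa(X)$.

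To bound the cost, let $z$ be the degree vector of any augmentation for $k$. The vector $\partial\mu_k$ is at most $(1+\eta)x_k$ plus an extra load $\sum_iL_i$ at $v_0$. Here $i$ ranges over the nonempty levels, and

$$
L_i=\eta\,x_k^i(V)+\frac m{\eta^2}\max\{k-\tau_i,0\},\qquad\tau_i=\min_{X\in\mathcal F_i}\kappa(X),
$$

because level $i$ has rate zero before $\tau_i$.

Feasibility of $z$ gives $k-\tau_i\le z(V_i)$. It also shows that each cell has volume at most $z(R_{\mathcal C})$, so $x_k^i(V)\le\beta z(V_i)$ by Lemma 4. Thus $L_i\le Az(V_i)$, where $A=\eta\beta+m/\eta^2\ge1$. Since $w_{v_0}\le q^i$ for every nonempty level, (3) and (4) give

$$
w_{v_0}\min\Bigl\{\sum_iL_i,M\Bigr\}\le A\sum_iq^iz^M(V_i)\le A\gamma F_M(z).
$$

Theorem 5, subadditivity, and Lemma 1 complete the proof. □

### 4.4 The Lower Bound

A randomized schedule is a probability distribution over schedules. Its factors are measured in expectation, separately for each target and shape.

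**Lemma 7** *Let $m\ge2$ and $h\ge1$ be integers with $2m^h\le n$. There is an $n$-vertex tree network with integer capacities and unit prices that has the following property, for both source location and augmentation. Suppose that, at every integer target, a randomized schedule is within a factor $a$ for the number of sites used and within a factor $b$ for the volume. Then*

$$
b\ge h\Bigl(1-\frac am\Bigr)\Bigl(1-\frac1m\Bigr).
$$

*Proof.* Take the complete $m$-ary tree of depth $h$, which has at most $2m^h$ vertices. Put $s_l=m^{h+1-l}$ for $1\le l\le h+1$, and $K=2s_1$. The edge above a vertex of depth $l$ has capacity $K-s_l$. Attach further leaves to the root by edges of capacity $K$ until there are $n$ vertices. Consider the increasing targets

$$
k_l=K-s_{l+1}\qquad(l=1,\dots,h).
$$

We first give a cheap solution for $k_l$. Identify the $m$ isomorphic subtrees rooted at depth $1$. Join every two corresponding vertices of depth $l$ by an edge of capacity $s_l/(m-1)$. Every vertex of depth $l$ then has added degree $s_l$.

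A cut that contains two tree edges, or an edge to an extra leaf, already has capacity at least $K$. Any other cut separates a subtree rooted at some depth $j$. If $j>l$, its capacity is at least $k_l$. If $j\le l$, it gains $m^{l-j}s_l=s_j$ and reaches $K$. So we have an augmentation for $k_l$ with $m^l$ sites and volume $m^{h+1}$. Since $m^{h+1}\ge K$, its degree vector is also feasible for source location.

Now consider a schedule. For $l\ge1$, let $\sigma_l$ be the number of sites it uses at $k_l$, and put $\sigma_0=0$. We have $\mathbb E\sigma_l\le am^l$. At target $k_l$, each of the $m^l$ subtrees rooted at depth $l$ needs supply $s_l-s_{l+1}=(m-1)m^{h-l}$. At least $m^l-\sigma_{l-1}$ of them held no supply at the preceding target, where for $l=1$ we start from zero. The expected volume at $k_h$ is therefore at least

$$
\sum_{l=1}^h(m^l-am^{l-1})(m-1)m^{h-l}=h\Bigl(1-\frac am\Bigr)(m-1)m^h .
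$$

It is also at most $bm^{h+1}$. □

The two bounds have the same leading term.

**Theorem 8** *For each of the following problems on $n$ sites, the best worst-case universal factor is $(1+o(1))\ln n/\ln\ln n$:*

1. *Problem (1) with uniform growth;*
2. *source location with uniform demand in undirected networks;*
3. *edge-connectivity augmentation of undirected networks with real capacities.*

*The upper bound holds for arbitrary positive prices and is attained deterministically in polynomial time. The lower bound holds for randomized schedules, tree networks, unit prices, and the two shapes $f(t)=t$ and $f(t)=\mathbf 1[t>0]$.*

*Proof.* For large $n$, put $\ell=\lceil\ln\ln n\rceil$ and choose

$$
r=\ell,\qquad q=1+1/\ell,\qquad\eta=\ell^{-2},\qquad m=\lfloor\ell^{-7}\ln n\rfloor .
$$

Then $\gamma\le4\ell$ and $\log_mn=(1+o(1))\ln n/\ln\ln n$. Each of $rm\gamma$, $\gamma$, $\gamma\eta\beta$, and $\gamma m/\eta^2$ is $O(\ell^{-2}\ln n)$. Theorems 5 and 6 give the upper bound. Lemma 2 gives the running time, since the rates in Section 4.3 change only at breakpoints of the cell schedules.

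For the lower bound, we may assume that the factor $\rho$ is at most $\ln n$. Apply Lemma 7 with $a=b=\rho$, $m=\lceil\ln n\cdot\ln\ln n\rceil$, and $h=\lfloor\log_m(n/2)\rfloor$. It gives $\rho\ge(1-o(1))\ln n/\ln\ln n$. □

**Corollary 9** *Consider source location with unit prices, and let $a\ge2$ be an integer. Among schedules that always use at most $a$ times the minimum number of sites, the best worst-case factor for the volume is $\Theta(1+\log n/\log a)$.*

*Proof.* Theorem 5 with $r=1$ and $m=a$ gives the factor $2(\log_an+1)$. Lemma 7 with $m=2a$ gives the lower bound $\max\{1,\frac38\lfloor\log_{2a}(n/2)\rfloor\}$. □

We remark that each of the two objectives can be met exactly on its own under uniform growth with unit prices. For the volume, apply Lemma 2 to each tree of $\mathcal F$. For the number of sites, make each lineage one cell and use the disjoint sets from the proof of Lemma 3.

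## 5 The Case of One Target or One Cost Function

This section shows that an unbounded loss requires both of our requirements.

For a fixed demand $d$, let $\Delta d(X)$ be $d(X)$ minus the total demand of the children of $X$. After deleting redundant constraints, we may assume $\Delta d>0$. We use the following structure theorem [14, Theorem 5]. For a separable monotone concave cost, some optimal solution arises from a partition of the forest $\mathcal F$ into upward paths. Each path places its *length*, the sum of $\Delta d$ along it, on one site that lies in its lowest set but in no child of that set.

The partition below is the familiar decomposition into longest paths (compare [16]).

**Proposition 10** *For a fixed demand and unit prices, one solution of (1) is optimal for all shapes. For arbitrary prices, one solution is within a factor $4$ for all shapes.*

*Proof.* Let the prices be $1$, and take an optimal path partition for $f$. Process the non-minimal sets $X$ from the leaves upward. Let $a$ be the length of the part of the path of $X$ that lies strictly below $X$, possibly $0$. Let $u$ be the length of the rest of that path. Among the path portions that end at children of $X$, take a longest one, with fixed tie-breaking, and let $a'\ge a$ be its length. Make the path of $X$ continue into this portion.

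By concavity, $f(u+a')+f(a)\le f(u+a)+f(a')$, so the cost does not increase. The final partition does not depend on $f$. Each of its paths starts at a minimal set, and any site of that set can be used.

For arbitrary prices, take $q=2$. Apply the first part to each $\mathcal F_i$, using cheapest sites. For any feasible $z$, the restriction of $z$ to $V_i$ is feasible for $\mathcal F_i$. So level $i$ costs at most $2^i\sum_{v\in V_i}f(z(v))$. By (4), the sum of the solutions costs at most $4F_f(z)$. □

The next statement is the usual doubling argument [11].

**Proposition 11** *For finitely many targets and one separable monotone concave cost that vanishes at $0$, some schedule is within a factor $4$ at every target.*

*Proof.* Let $C(k)$ be the optimal value. For $j\in\mathbb Z\cup\{-\infty\}$, let $z_j$ be optimal for the largest target with $C(k)\le2^j$, or zero if there is no such target. Let $x_k$ be the coordinatewise maximum of $z_{-\infty}$ and all $z_j$ with $2^j<2C(k)$. This is a schedule, and by subadditivity $x_k$ costs at most $4C(k)$. □

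## 6 The General Growth Case

We now drop assumption (2). In this case, knowledge of future demands gives no advantage in the worst case for unit prices.

### 6.1 An Online Algorithm

We use heavy paths [15]. A related logarithmic bound for online hitting sets appears in [4].

**Lemma 12** *For every $q>1$ there is a $(q\log_2n+\gamma)$-universal schedule in which $x_k$ depends only on $\mathcal F$, $w$, and the current demand $d_k$. With unit prices the factor is $\lfloor\log_2n\rfloor+1$.*

*Proof.* Form lineages in each level, now choosing a child of largest cardinality as the heir. For each lineage, place the maximum current demand of its members on a cheapest site of its smallest member. The sum over all lineages is a schedule.

Let $z$ be feasible. By (3), a lineage of level $i$ with largest member $R$ contributes at most $q^iz^M(R)$ to $F_M(x_k)$. Let $p_i$ be the number of such sets $R$ of level $i$ that contain $v$. A child that is not an heir has at most half the size of its parent. Hence $\sum_{i:\,p_i\ge1}(p_i-1)\le\lfloor\log_2n\rfloor$. By (4), $\sum_iq^ip_i\le(q\log_2n+\gamma)w_v$. With unit prices we have $p_0\le\lfloor\log_2n\rfloor+1$. Lemma 1 finishes the proof. □

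### 6.2 A Matching Lower Bound

We encode the possible choices of an online adversary in one fixed demand sequence, using a different scale $M$ for each outcome.

**Lemma 13** *For every $n$ and $\varepsilon>0$, there is an instance with unit prices in which no deterministic schedule is $(\lfloor\log_2n\rfloor+1-\varepsilon)$-universal.*

*Proof.* Put $h=\lfloor\log_2n\rfloor$. Let $\mathcal F$ consist of the dyadic intervals of $\{1,\dots,2^h\}$, including singletons, and ignore the other sites. Fix $\Lambda>1$. The interval $[a,b]$ has demand $0$ for $k<a$ and demand $2\Lambda^b$ for $k\ge a$.

At an integer target $j\le2^h$, every interval with positive demand either contains $j$ or ends before $j$. So it is feasible to put $2\Lambda^{2^h}$ on site $j$ and $2\Lambda^i$ on each site $i<j$. For $M=\Lambda^j$, this solution has cost at most

$$
\Lambda^j\Bigl(1+\frac2{\Lambda-1}\Bigr).\tag{7}
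$$

Given a schedule, descend from the whole interval as follows. If the current interval is $[a,b]$ with $a<b$, then at target $a$ one of its halves holds supply at least $\Lambda^b$. Set that half aside and move to the other half. After $h$ steps we reach a singleton $\{j\}$.

Every visited interval satisfies $a\le j\le b$. Since supplies never decrease, at target $j$ the singleton and the $h$ halves set aside each hold at least $\Lambda^j$. These sets are disjoint. By (3), $F_M(x_j)\ge(h+1)\Lambda^j$ for $M=\Lambda^j$. Compare this with (7) and let $\Lambda\to\infty$. □

Taking $q=1+(\log_2n)^{-1/2}$ in Lemma 12, we obtain the following.

**Theorem 14** *Under general growth, the best worst-case factor of deterministic schedules for Problem (1) is exactly $\lfloor\log_2n\rfloor+1$ for unit prices, and $\log_2n+O(\sqrt{\log n})$ for arbitrary prices. The upper bounds hold online. The lower bound holds even when all demands are known in advance.*

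## 7 Concluding Remarks

We have determined the leading term of the loss incurred by expanding a laminar cover without knowing the shape of the cost function. It is $\log_2n$ under general growth. It falls to $\ln n/\ln\ln n$ under the uniform growth that arises from undirected networks.

The error term in Theorem 8 tends to zero slowly, but the explicit bounds of Theorems 5 and 6 hold for every $n$. The construction in Section 4.3 uses fractional capacities, and we have not settled whether the same leading constant can be attained with integral added edges. It is also open whether the best universal factor of a given network can be computed in polynomial time.

## References

[1] K. Arata, S. Iwata, K. Makino, and S. Fujishige: Locating sources to meet flow demands in undirected networks, *J. Algorithms*, **42** (2002), 54–68.

[2] E. Cheng and T. Jordán: Successive edge-connectivity augmentation problems, *Mathematical Programming*, **84** (1999), 577–593.

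[3] H. Edelsbrunner and J. Harer: *Computational Topology: An Introduction*, American Mathematical Society (2010).

[4] G. Even and S. Smorodinsky: Hitting sets online and unique-max coloring, *Discrete Applied Mathematics*, **178** (2014), 71–82.

[5] D. Fotakis: On the competitive ratio for online facility location, *Algorithmica*, **50** (2008), 1–57.

[6] A. Frank: Augmenting graphs to meet edge-connectivity requirements, *SIAM J. Discrete Mathematics*, **5** (1992), 25–53.

[7] A. Goel and D. Estrin: Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk, *Algorithmica*, **43** (2005), 5–15.

[8] A. Goel and I. Post: One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk, *Theory of Computing*, **8** (2012), 351–368.

[9] T. L. Magnanti and D. Stratila: Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148 (2012).

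[10] T. L. Magnanti and D. Stratila: Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems, arXiv:1202.2654 (2012).

[11] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson: A general approach for incremental approximation and hierarchical clustering, *SIAM J. Computing*, **39** (2010), 3633–3669.

[12] H. Nagamochi: Computing extreme sets in graphs and its applications, *Proc. 3rd Hungarian-Japanese Symposium on Discrete Mathematics and Its Applications* (2003), 349–357.

[13] H. Nagamochi and T. Ibaraki: Augmenting edge-connectivity over the entire range in Õ(nm) time, *J. Algorithms*, **30** (1999), 253–301.

[14] M. Sakashita, K. Makino, and S. Fujishige: Minimizing a monotone concave function with laminar covering constraints, Technical Report METR 2007-29, University of Tokyo (2007).

[15] D. D. Sleator and R. E. Tarjan: A data structure for dynamic trees, *J. Computer and System Sciences*, **26** (1983), 362–391.

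[16] M. Steel: Phylogenetic diversity and the greedy algorithm, *Systematic Biology*, **54** (2005), 527–529.

References [9] and [10] give general methods for the complementary setting, in which the concave costs are known and the demand is fixed.
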